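\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Sharp Correction to the Counting Bound\\ for Nonadaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing with $k=\Theta(n^\theta)$ defectives among $n$ items. By the counting bound, $T$ tests typically leave at least about $\binom nk2^{-T}$ candidates for the defective set. We find the sharp correction to this bound when $T$ is asymptotically a fixed positive fraction, at most one, of $\log_2\binom nk$. Let $\Delta=(k^2/n)\psi(T\ln2/k)$, where $\psi$ interpolates the powers of two linearly. Whenever $\Delta$ grows polynomially, every design leaves at least $\ee^{(1/2-o(1))\Delta}$ times as many candidates as counting predicts, and a random design shows that the constant $1/2$ is best possible. For $0.2348\ldots<\theta<0.4093\ldots$ this gives the optimal number of nonadaptive tests to second order, with its exact coefficient, which is a periodic function of $\ln(n/k)$. It also limits the size of the first stage of any adaptive algorithm that comes close to the counting bound.
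\end{abstract}

\section{Main result}

A set $\K$ of $k$ defective items is drawn uniformly from $n$ items, with $k$ known. We choose $T$ pools in advance and learn, for each, whether it contains a defective. A set of items is \emph{satisfying} if it would have produced the observed outcomes. Given the outcomes, $\K$ is uniform over the satisfying sets of size $k$, so their number $S$ measures what is left to learn. We write $\log$ for the base $2$ logarithm and take $k=\Theta(n^\theta)$ with $\theta\in(0,1)$.

The counting bound \cite{baldassini} says that $S$ is rarely much below $\binom nk2^{-T}$. Scarlett and Cevher \cite{scarlett} showed that Bernoulli designs find $\K$ with $(1+o(1))\log\binom nk$ tests when $\theta\le1/3$, and Aldridge \cite{aldridge} showed that they cannot do so when $\theta>1/3$. Aldridge asked what happens when the design is unrestricted. To first order this was settled by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1,cghl2}: the counting bound is met, up to a factor $1+o(1)$, exactly when
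\[ \theta\le\theta_2=\frac{\ln2}{1+\ln2}\approx0.409 . \]

Here we determine how far short of one bit each the best $T$ nonadaptive tests fall. Put
\begin{equation}\label{delta}
 L=\frac{T\ln2}{k},\qquad \psi(L)=2^{\lfloor L\rfloor}\big(1+L-\lfloor L\rfloor\big),\qquad \Delta=\Delta(T)=\frac{k^2}{n}\,\psi(L).
\end{equation}
If $T=(\alpha+o(1))\log\binom nk$, then $\Delta=n^{\gamma+o(1)}$, where
\[ \gamma=2\theta-1+\alpha(1-\theta)\ln2 . \]

\begin{theorem}\label{main}
Let $k=\Theta(n^\theta)$ and $T=(\alpha+o(1))\log\binom nk$, with $\theta\in(0,1)$ and $\alpha\in(0,1]$, and fix $\delta>0$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then for every nonadaptive design with $T$ tests, with probability tending to $1$,
\[ S\ge\binom nk2^{-T}\,\ee^{(1/2-\delta)\Delta}. \]
\item[(b)] There is a random design with $T$ tests for which, with probability tending to $1$,
\[ S\le S_0+\binom nk2^{-T}\,\ee^{(1/2+\delta)\Delta+O(\ln n)} . \]
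Here $S_0=1$ if $\alpha<1$ or $\theta<\theta_2$, and $S_0=\ee^{o(\Delta)}$ otherwise.
\end{enumerate}
\end{theorem}

The exponent has a simple heuristic reading. When tests are positive half of the time, an average item lies in $L$ of them. The COMP algorithm \cite{chan} discards every item that is in a negative test. If the outcomes were fair coins, about $n2^{-L}$ items would survive COMP, with fluctuations of order $(n2^{-L})^{1/2}$. True outcomes have $k$ extra survivors, and coins produce such an excess with probability about $\exp(-k^22^L/2n)$. The function $\psi$ replaces $2^L$ because each item lies in a whole number of tests. The content of part (a) is that no arrangement of the pools can hide any constant fraction of this exponent.

At $\alpha=1$ the condition $\gamma>0$ reads
\[ \theta>\theta_1=\frac{1-\ln2}{2-\ln2}\approx0.235, \]
and Theorem \ref{main} takes the following form.

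\begin{theorem}\label{second}
Let $\theta_1<\theta<\theta_2$, and let $\varphi$ be the fractional part of $\ln(n/k)$. For any fixed error probability in $(0,1)$, the least number of nonadaptive tests with which $\K$ can be found is
\[ T^*=\log\binom nk+\big(1+o(1)\big)\,\frac{1+\varphi}{2^\varphi\ln2}\;k\Big(\frac kn\Big)^{1-\ln2}. \]
\end{theorem}

The coefficient oscillates between about $1.44$ and $1.53$. Unlike the second-order term in channel coding \cite{ppv}, it does not depend on the error probability. The decoder searches exhaustively, and we make no claim about efficient decoding.

The converse, Theorem \ref{main}(a), has three ingredients:
\begin{enumerate}
\item a typicality bound, which reduces the problem to nearly regular designs (Subsection \ref{typsec});
\item an argument that, if the outcomes are hard to predict, then one extra defective has little effect on the predictions (Subsection \ref{addsec});
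\item a predictor of each outcome from the earlier ones, built from the survivors of COMP (Subsections \ref{compsec}--\ref{corsec}).
\end{enumerate}
Section \ref{corrs} deduces Theorem \ref{second}, gives consequences for list decoding, adaptive algorithms and detection, and discusses related work.

\section{Notation and tools}

\subsection{Group testing notation}

Let $A_i\subseteq\{1,\dots,T\}$ be the set of tests containing item $i$. We write $i\in t$ to mean $t\in A_i$, and we identify an outcome vector with its set of positive tests. Put
\[ p=k/n,\qquad \eps^2=\Delta/k,\qquad \eta=(\ln n)^{-2},\qquad D=\lceil(\ln n)^3\rceil, \]
and let $\nu_t$ be $p$ times the number of items in test $t$. Note that $\eps^2=p^{1-\alpha\ln2+o(1)}$ is polynomially small and that $\Delta/(kp)=\psi(L)$ is polynomially large.

We write $x\lesssim y$ for $x\le(\ln n)^{O(1)}y$, and $x\simeq y$ for $x=(1+o(1))y$. All estimates in the converse are uniform over designs, so there we may assume that the design is deterministic.

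In the \emph{Poisson model} with parameter $\lambda$, the items receive independent $\mathrm{Poisson}(\lambda p)$ counts $X_i$, and the outcome is $Y=\bigcup_{i:X_i>0}A_i$. Call its law $P_\lambda$, and put $P=P_1$. At $\lambda=1$ the indicator vector of each $k$-set has probability $\ee^{-k}p^k$, and $\binom nk\ee^{-k}p^k\ge(1-p)^k/(\ee\sqrt k)$. So in the original model, for any set $\mathcal E$ of outcomes,
\begin{equation}\label{depois}
 \PP(Y\in\mathcal E)\le \ee^{O(kp+\ln n)}P(\mathcal E).
\end{equation}

\subsection{Standard inequalities}

Relative entropy $\KL$ is in nats, and $\KL(x\|x')$ for numbers refers to Bernoulli laws. Pinsker's inequality reads $\KL(x\|x')\ge2(x-x')^2$.

The Hellinger distance is given by $\Hel(\mu,\mu')^2=\sum(\sqrt\mu-\sqrt{\mu'})^2$. It is a metric and does not increase under Markov kernels. Its square is jointly convex and at most $\KL(\mu\|\mu')$. Expanding $\mu'=(\sqrt\mu+(\sqrt{\mu'}-\sqrt\mu))^2$ gives, with $\Hel=\Hel(\mu,\mu')$,
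\begin{align}
 |\mu'(f)-\mu(f)|&\le\Hel^2\|f\|_\infty+2\Hel\sqrt{\mu(f^2)},\label{H1}\\
 \mu'(f)&\le2\mu(f)+2\Hel^2\|f\|_\infty\qquad\text{for }f\ge0.\label{H2}
\end{align}

Besides the usual martingale inequalities, we use three published results.
\begin{itemize}
\item \emph{Poisson Poincar\'e inequality} \cite[Chapter 18]{last}. For independent $\mathrm{Poisson}(x)$ variables $X_i$, we have $\mathrm{Var} f(X)\le x\sum_i\EE(f(X+\mathbf e_i)-f(X))^2$.
\item \emph{Read-$D$ tail bound} \cite{glss}. Suppose that $m$ Boolean variables are functions of independent inputs, and each input affects at most $D$ of them. Then their average exceeds its mean by $x$ with probability at most $\ee^{-2x^2m/D}$, and likewise for the lower tail.
\item \emph{Matrix Freedman inequality} \cite{tropp}. Let $M$ be a sum of $T\times T$ martingale differences $M_u$ with operator norms $\|M_u\|\le h$. Suppose that the sums of the conditional expectations of $M_uM_u^\top$, and of $M_u^\top M_u$, have norm at most $\sigma^2$. Then $\PP(\|M\|\ge x)\le2T\exp(-x^2/(2\sigma^2+2hx/3))$.
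\end{itemize}

\section{Proof of main result}

\subsection{Outline of proof}

Until Subsection \ref{achsec} we assume $\gamma>0$. Call a design \emph{regular} if $|A_i|\le D$ for every item and $|\nu_t-\ln2|\le\eta$ for every test. The heart of the converse is the following bound on a R\'enyi divergence from the uniform distribution.

\begin{lemma}\label{core}
Fix $c>0$ and put $a=n^{-c}$. For every regular design,
\[ r:=-\frac1a\ln\sum_yP(y)^{1-a}2^{-aT}\ \ge\ \Big(\frac12-o(1)\Big)\Delta. \]
\end{lemma}

To prove it we reveal the outcomes one at a time. The divergence controls the total squared bias of the outcomes given the past, so it suffices to find functions $G_t$ of the past that correlate with the outcomes $Y_t$. Making test $t$ positive amounts to adding defectives from that test, so the correlation is governed by the response of $G_t$ to one added item.

That response has two parts. The direct part arises because the added item now survives COMP, and it gives the constant $1/2$. The indirect part arises because the added item shifts the biases of all the other tests. Crude bounds on the indirect part are larger than the direct part, and $G_t$ is constructed so that the indirect part cancels.

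\subsection{Typicality bound}\label{typsec}

The typical set in \cite{aldridge} restricts only the number of positive tests, and so it is almost everything when the tests are balanced. Lemma \ref{core} yields a smaller one.

\begin{lemma}\label{typ}
For every $\delta>0$ and every design, there is a set $\mathcal T$ of at most $2^T\ee^{-(1/2-\delta)\Delta}$ outcome vectors such that $\PP(Y\notin\mathcal T)\le\exp(-n^{\Omega(1)})$.
\end{lemma}

\begin{IEEEproof}
Choose $c$ so small that $a\Delta\ge n^c(kp+1)$. By \eqref{depois}, it is enough to work in the Poisson model with failure probability $\exp(-\Omega(a\Delta))$.

Put $m=\lceil\eta\Delta\rceil$, so that $mD=o(k)$. Say that item $i$ is \emph{heavy} for a set $B$ of tests if $|A_i\setminus B|>D$.

Suppose first that every $B$ with $|B|\le mD$ has at least $4m/p$ heavy items. Let uniformly random items arrive at rate $k$ for one unit of time, and start with $B$ empty. Whenever an item that is heavy for the current $B$ arrives, add to $B$ its first $D$ tests outside $B$. Until this has happened $m$ times, it happens at rate at least $4m$. So, except with probability $\ee^{-m}$, the outcome contains a set of $mD$ tests that is determined by a list of $m$ items. At most a fraction $n^m2^{-mD}\le\ee^{-\Delta}$ of all vectors have this property, and we take them as $\mathcal T$.

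Otherwise, fix $B$ with $|B|\le mD$ and fewer than $4m/p$ heavy items. Delete the tests in $B$, and remove the heavy items from all other tests. Except with probability $\ee^{-m}$, at most $12m$ heavy items are defective. So a typical set for the reduced design gives one for the original design, whose density is larger by a factor of at most $(n+1)^{12m}=\ee^{o(\Delta)}$. We may therefore assume that $|A_i|\le D$ for all $i$.

Suppose that at least $\eta k$ tests have $\nu_t>\ln2+\eta$. By the read-$D$ bound, the proportion of these that are positive is at least $1/2+\Omega(\eta)$, except with probability $\exp(-\Omega(\eta^3k/D))$. Only a fraction $\exp(-\Omega(\eta^3k))$ of all vectors have this property, and $\Delta=o(\eta^3k/D)$, so we are done. Tests with $\nu_t<\ln2-\eta$ are handled in the same way.

In the remaining case, deleting $o(k)$ tests in all leaves a regular design, and changes $\Delta$ by a factor $1+o(1)$. For that design, let $\mathcal T=\{y:2^TP(y)>\ee^x\}$ with $x=(1/2-\delta/2)\Delta$. This set has density at most $\ee^{-x}$. By Markov's inequality and Lemma \ref{core}, its complement has probability at most $\ee^{a(x-r)}=\exp(-\Omega(a\Delta))$.
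\end{IEEEproof}

At most $s|\mathcal T|$ defective sets give an outcome in $\mathcal T$ with $S\le s$. So Lemma \ref{typ}, applied with $\delta/2$, proves Theorem \ref{main}(a).

We turn to Lemma \ref{core}. Fix a regular design. We may assume that $r\le\Delta$.

\subsection{Adding a defective}\label{addsec}

We replace $P$ by a tilted law $R$ at a slightly higher prevalence. For $\lambda\in[1,1+\eta]$, let $Q_\lambda$ be the law of $T$ independent bits with mean $b=1-2^{-\lambda}=1/2+O(\eta)$. Define
\[ Z(\lambda)=\sum_yP_\lambda(y)^{1-a}Q_\lambda(y)^a,\qquad f(\lambda)=a^{-1}\ln Z(\lambda). \]
Then $f(1)=-r$, and $f\le0$ by H\"older's inequality. Hence there is a smallest $\lambda\in[1,1+\eta]$ with $df/d\lambda\le r/\eta$, and it satisfies $f(\lambda)\ge-r$. Fix this $\lambda$ and put
\[ w=(Q_\lambda/P_\lambda)^a/Z(\lambda),\qquad R=wP_\lambda . \]
The support of $R$ consists of all unions of the sets $A_i$.

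From now on $Y$ has law $R$, and $R_t$ is the law of $Y_{<t}=(Y_1,\dots,Y_{t-1})$. Write
\[ \pi_t=R(Y_t=1\mid Y_{<t}),\qquad v_t=\pi_t-b,\qquad\xi_t=Y_t-\pi_t . \]
Whenever a test $t$ is under discussion, $I$ is a uniformly random item of $t$, independent of $Y$, and $Y'=Y\cup A_I$. A prime on a function of the outcomes means that it is evaluated at $Y'$. Let $K_t$ be the Markov kernel taking $Y_{<t}$ to $Y'_{<t}$. Finally, put
\[ \kappa_i=\sum_{s\notin A_i}\EE\,\KL\big(\pi_s(Y)\,\|\,\pi_s(Y\cup A_i)\big), \]
and let $\bar\kappa_t$ be the average of $\kappa_i$ over $i\in t$.

\begin{lemma}\label{add}
There are numbers $\sigma_t$ with the following properties, where $e_t^2=\EE v_t^2+\sigma_t^2$.
\begin{enumerate}
\item[(i)] For each $t$ there is a law $\rho_0$ such that $(Y_{<t},Y_t)$ is within Hellinger distance $\sigma_t$ of the following mixture: draw $V\sim\mathrm{Poisson}(\lambda\nu_t)$, set $Y_t=\II[V\ge1]$, and draw $Y_{<t}$ from $\rho_V=\rho_0K_t^V$.
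\item[(ii)] $\Hel(\rho_j,R_t)=O((j+1)e_t)$ for all $j\ge0$, and $\Hel(R_tK_t,R_t)=O(e_t)$.
\item[(iii)] $2\sum_t\EE v_t^2\le r$, \ $\sum_t\sigma_t^2\lesssim a\Delta$, \ and \ $\sum_t\bar\kappa_t\lesssim\Delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Put $x_i=w(Y\cup A_i)/w(Y)$ and $\chi_i=\EE(\sqrt{x_i}-1)^2$. The law $R$ arises by giving the Poisson counts the density $w(Y)$. Let $\bar w$ be the conditional expectation of this density, in the Poisson model, given the counts of the items outside $t$. Under the density $\bar w$, the counts in $t$ are independent Poisson variables, independent of the rest. This gives a mixture of the stated form. The squared Hellinger distance between the two densities is at most twice the expected conditional variance of $\sqrt w$. By the Poincar\'e inequality, we may take
\[ \sigma_t^2=2\lambda p\sum_{i\in t}\chi_i . \]

(ii) By (i), the mixture is within $O(e_t)$ of $R_t\otimes\mathrm{Bernoulli}(b)$. Comparing last coordinates gives
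\begin{equation}\label{nu}
 |\nu_t-\ln2|=O(e_t).
\end{equation}
Conditioning on the last coordinate shows that $\rho_0$ and $\rho_+=\EE[\rho_V\mid V\ge1]$ are both within $O(e_t)$ of $R_t$.

Let $h=\Hel(\rho_0,\rho_1)$, so that $\Hel(\rho_j,\rho_{j+1})\le h$ for all $j$. With $\nu=\lambda\nu_t\le3/4$, convexity gives
\[ \Hel(\rho_+,\rho_1)^2\le h^2\,\EE[(V-1)^2\mid V\ge1]=h^2\Big(1-\frac{\nu(1-\nu)}{1-\ee^{-\nu}}\Big)\le\frac34h^2 . \]
Thus $h\le\Hel(\rho_0,\rho_+)+h\sqrt{3/4}$, and so $h=O(e_t)$. Both claims follow from the triangle inequality.

(iii) We have $-\ln Z=(1-a)\KL(R\|P_\lambda)+a\KL(R\|Q_\lambda)$, so $\KL(R\|Q_\lambda)\le r$. The chain rule and Pinsker's inequality give the first claim.

For the others, we differentiate $Z$. Raising $\lambda$ adds each item at rate $p$, and $\partial_\lambda\ln Q_\lambda(y)=\ln2\sum_t(y_t/b-1)$. Therefore
\[ \frac{df}{d\lambda}=\frac{1-a}{a}\,p\sum_i\EE(x_i-1)+\frac{\ln2}{b}\sum_t\EE v_t . \]
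Now $x-1\ge(\sqrt x-1)^2+\ln x$. Also, with $\phi=R/Q_\lambda$,
\[ \frac{1-a}{a}\,\EE\ln x_i=\EE\ln\frac{\phi(Y)}{\phi(Y\cup A_i)}\ge\kappa_i-\frac1b\sum_{s\in A_i}\EE v_s(Y\cup A_i). \]
To see the inequality, factor $\phi$ into one term for each test. The tests outside $A_i$ contribute exactly $\kappa_i$. A test $s\in A_i$ contributes $\EE\,\KL(\pi_s\|b)-\EE\ln(\pi_s(Y\cup A_i)/b)$, and we use $\ln x\le x-1$. Altogether,
\[ \frac{1-a}{a}\,p\sum_i\chi_i+p\sum_i\kappa_i\le\frac r\eta+\frac1b\sum_t\big(\nu_t\EE v_t'-\ln2\;\EE v_t\big). \]
By (ii), \eqref{H1} and \eqref{nu}, the $t$th summand is $O(e_t^2)$. So the last sum is $O(r+Dp\sum_i\chi_i)$. Since $aD\to0$, its second part can be absorbed on the left. Hence $p\sum_i\chi_i\lesssim a\Delta$ and $p\sum_i\kappa_i\lesssim\Delta$. Each item is in at most $D$ tests, so the claims follow.
\end{IEEEproof}

We shall often use the following consequence of (ii), (iii) and \eqref{H2}. For functions $f_t$ of $Y_{<t}$ with $0\le f_t\lesssim1$,
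\begin{equation}\label{transfer}
 \sum_t\EE f_t\lesssim\Delta\quad\Longrightarrow\quad\sum_t\EE f_t'\lesssim\Delta .
\end{equation}

\subsection{The survivors of COMP}\label{compsec}

Just before test $u$, give item $j$ the weight
\[ \omega_j(u)=p\prod_{s\in A_j,\ s<u}\frac{Y_s}{\pi_s}, \]
which is zero if COMP has already discarded $j$. If $\omega_j(s)>0$ and $s\in A_j$, then $\pi_s>0$, because the support of $R$ is closed under adding $A_j$. So $\omega_j$ is a martingale.

Let $R^j$ be the law that sets $Y_s=1$ for $s\in A_j$ and draws each other $Y_s$ in turn with probability $\pi_s$. On $Y_{<u}$ it has density $\omega_j(u)/p$ with respect to $R$. By the chain rule and convexity, the law of $Y\cup A_j$ has relative entropy at most $\kappa_j$ with respect to $R^j$. Write $\EE^*$ for expectation when $I$ is uniform in $t$ and the outcomes have law $R^I$. Then
\begin{equation}\label{force}
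 (I,Y')\text{ is within Hellinger distance }\sqrt{\bar\kappa_t}\text{ of the law of }(I,Y)\text{ under }\EE^* .
\end{equation}

For $u<s<t$, define
\[ W_{tu}=\sum_{j:\ t,u\in A_j}\omega_j(u),\qquad W_{tsu}=\sum_{j:\ t,s,u\in A_j}\omega_j(u), \]
the first of these for all $u<t$. Sums over such indices are always restricted to this order. Note that $\sum_sW_{tsu}\le DW_{tu}$ and $\sum_tW_{tsu}\le DW_{su}$. For functions $f_u$ of $Y_{<u}$,
\begin{equation}\label{palm}
 \nu_t\,\EE^*\sum_{u\in A_I,\ u<t}f_u=\sum_u\EE\,W_{tu}f_u .
\end{equation}

The total weight in test $t$ is $z_t(u)=\sum_{j\in t}\omega_j(u)$, for $u\le t$. It is a martingale that starts at $\nu_t$ and has increments $W_{tu}\xi_u/\pi_u$. Let $\tau_t$ be the first $u<t$ at which $z_t(u)>2$ or $\sum_{u_0\le u}W_{tu_0}>D^2$, with $\tau_t=\infty$ if there is none. The event $\{u<\tau_t\}$ is determined by $Y_{<u}$.

\begin{lemma}\label{weights}
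Each of the following is $\lesssim\Delta$:
\begin{gather}
 \sum_t\EE\,z_t(t)v_t^2,\qquad\sum_{t,u}\EE\,W_{tu}v_u^2,\label{B1}\\
 \sum_t\EE\,(1+z_t(t))\II[\tau_t<\infty],\qquad\sum_t\EE\sum_{u\ge\tau_t}W_{tu},\label{B2}\\
 \sum_t\EE\sum_{u<\tau_t}W_{tu}^2,\qquad\sum_{t,u}\EE\,W_{tu}\min\{1,W_{tu}\}.\label{B3}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Put $h_t^2=\EE(\sqrt{z_t(t)}-\sqrt{\nu_t})^2$. Under $\EE^*$, the law of $Y_{<t}$ has density $z_t(t)/\nu_t$ with respect to $R_t$. By \eqref{force} and Lemma \ref{add}, $h_t^2=O(\bar\kappa_t+e_t^2)$, so $\sum_th_t^2\lesssim\Delta$. Since $z\le2\nu+2(\sqrt z-\sqrt\nu)^2$ and $\sum_tW_{tu}\le Dz_u(u)$, this proves \eqref{B1}.

The process $(\sqrt{z_t(u)}-\sqrt{\nu_t})^2$ is a submartingale, so $z_t$ ever exceeds $2$ with probability $O(h_t^2)$. Also
\begin{equation}\label{future}
 \EE\Big[\sum_{u_0\ge u}W_{tu_0}\Bigm|Y_{<u}\Big]\le Dz_t(u).
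\end{equation}
While $z_t\le2$, each $W_{tu}$ is at most $2$, and by \eqref{future} the running sum gains a further $4D$ with conditional probability at most $1/2$. So it passes $D^2$ during this time with probability $\ee^{-\Omega(D)}$. Hence $\sum_t\PP(\tau_t<\infty)\lesssim\Delta$. The same bound on $z$ as before gives the first part of \eqref{B2}, and \eqref{future} at time $\tau_t$ gives the second.

If $u<\tau_t$ and $\pi_u\le3/4$, then $z_t$ drops by $W_{tu}$ with probability at least $1/4$. By strict concavity, the supermartingale $\sqrt{z_t}$ then has conditional expected decrease $\Omega(W_{tu}^2)$. Its total expected decrease is $h_t^2/(2\sqrt{\nu_t})$. If instead $u<\tau_t$ and $\pi_u>3/4$, then $W_{tu}^2=O(W_{tu}v_u^2)$. This proves the first part of \eqref{B3}, and the second follows using \eqref{B2}.
\end{IEEEproof}

\subsection{A predictor}\label{predsec}

Let $\hat\omega_j\le\omega_j$ be defined like $\omega_j$, but with denominators $\max\{\pi_s,1/2\}$. Put
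\[ \hat W_{tsu}=\II[u<\tau_t]\sum_{j:\ t,s,u\in A_j}\hat\omega_j(u),\qquad
 \Omega_{tsu}=\min\Big\{\hat W_{tsu},\Big(\eps-\sum_{u_0<u}\hat W_{tsu_0}\Big)_+\Big\}. \]
Thus $\Omega_{ts\cdot}$ is the sequence $\hat W_{ts\cdot}$, cut off when its sum reaches $\eps$. Our predictor of $Y_t$ is
\[ G_t=\sum_s\xi_s\,g_{ts},\qquad\text{where}\quad g_{ts}=\sum_u\xi_u\,\Omega_{tsu}. \]
By construction,
\begin{equation}\label{bounds}
 |g_{ts}|\le\eps,\qquad\sum_s|g_{ts}|\le\sum_{s,u}\Omega_{tsu}\le D^3 .
\end{equation}
Let $\V=\sum_{t,s,u}\EE\,\Omega_{tsu}^2$. Then $\V\lesssim\Delta$ by \eqref{B3}. The $\xi_u$ are martingale differences with conditional variance at most $1/4$, so
\begin{equation}\label{var}
 \sum_t\EE G_t^2\le\frac14\sum_{t,s}\EE g_{ts}^2\le\frac{\V}{16}.
\end{equation}
Since $W|g|\le W\min\{1,W\}+g^2$ when $|g|\le1$, we also have
\begin{equation}\label{Wg}
 \sum_{t,s}\EE\,W_{ts}|g_{ts}|\lesssim\Delta .
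\end{equation}

Put $\ell=\eps^{1/4}$. We need three properties of the predictor. The first is that the cut-offs leave enough weight.

\begin{lemma}\label{diag}
$\V\ge(1-o(1))\Delta$.
\end{lemma}

\begin{IEEEproof}
Call an outcome \emph{bad for $j$} if $|v_t|>\ell$ or $\tau_t<\infty$ for some $t\in A_j$, or if $\sum_uW_{tsu}>\eps$ for some $s<t$ in $A_j$. By Lemma \ref{weights}, the first two events contribute $\lesssim\Delta/\ell^2$ to $p\sum_jR^j(\text{bad for }j)$. The third contributes at most
\[ \sum_{t,s}\EE\,W_{ts}\II\Big[\sum_uW_{tsu}>\eps\Big]\le\sum_{t,s}\EE\,W_{ts}\II[W_{ts}>\eps^{3/2}]+\eps^{1/2}\sum_{t,s,u}\EE W_{tsu}\lesssim k\eps^{1/2}, \]
by \eqref{B3} and $\sum\EE W_{tsu}\le kD^3$. So, apart from $\lesssim\ell n$ exceptions, every item has $R^j(\text{bad for }j)\le\ell$.

When neither cut-off acts, $\Omega_{tsu}^2$ is at least the sum of $\hat\omega_j(u)^2$ over the items in all three tests. Changing measure from $R$ to $R^j$ turns $\hat\omega_j(u)^2$ into $p\,\hat\omega_j(u)^2/\omega_j(u)$. On outcomes that are not bad for $j$, this equals $p^2(2+O(\eta))^m$, where $m$ is the number of tests of $A_j$ before $u$. Hence a nonexceptional item with $|A_j|=d$ contributes to $\V$ at least
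\begin{equation}\label{contrib}
 (1-\ell)\,p^2\sum_{m=0}^{d-3}(2-O(\eta))^m\binom{d-1-m}{2}.
\end{equation}

Let $\psi_0(x)=2^{\lfloor L\rfloor}(1+x-\lfloor L\rfloor)$. This affine function is at most $2^x$ at every integer, and $\psi_0(L)=\psi(L)$. With $2$ in place of $2-O(\eta)$, the sum in \eqref{contrib} counts the subsets of $A_j$ of size at least three. So for $d\le2L$ it is at least $(1-o(1))2^d-D^2$. For $d>2L$ its last term alone exceeds $\psi_0(D)$. In both cases \eqref{contrib} is at least $p^2((1-o(1))\psi_0(d)-D^2)$.

By regularity, the average of $|A_j|$ over all items is $\sum_t\nu_t/k=L+o(1)$. So $\sum_j\psi_0(|A_j|)\simeq n\psi(L)$, and the exceptional items account for at most $o(n\psi(L))$ of this sum. Since $np^2\psi(L)=\Delta$ and $D^2=o(\psi(L))$, the lemma follows.
\end{IEEEproof}

The second property is that the added item moves the coefficients only a little. Put $\zeta_s=2$ for $s\in A_I$ and $\zeta_s=|\pi_s-\pi_s'|$ otherwise, so that $|\xi'_s-\xi_s|\le\zeta_s$. By Pinsker's inequality and Lemma \ref{add},
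\begin{equation}\label{zeta}
 \sum_t\EE\sum_{s\notin A_I}\zeta_s^2\lesssim\Delta .
\end{equation}

\begin{lemma}\label{stable}
We have
\[ \sum_t\EE\sum_{s\in A_I}|g'_{ts}|\lesssim\Delta,\qquad\sum_t\EE\sum_s|g'_{ts}-g_{ts}|\lesssim\Delta,\qquad\sum_t\EE(G'_t-G_t)^2\lesssim\eps\Delta . \]
\end{lemma}

\begin{IEEEproof}
The first bound follows from \eqref{force}, \eqref{H2}, \eqref{palm} and \eqref{Wg}.

For the second, let $\Lambda_t=\sum_u\zeta_uW'_{tu}$. Then
\[ \min\{1,\Lambda_t\}\le2\sum_{u\in A_I}\min\{1,W'_{tu}\}+\II[\tau'_t<\infty]+\min\Big\{1,\sum_{u<\tau_t'}(W'_{tu})^2\Big\}+\sum_{u\notin A_I}\zeta_u^2 . \]
Treat the first term by \eqref{force}, \eqref{H2} and \eqref{palm}, the next two by \eqref{transfer}, and the last by \eqref{zeta}. With Lemma \ref{weights}, this gives
\begin{equation}\label{Lam}
 \sum_t\EE\min\{1,\Lambda_t\}\lesssim\Delta .
\end{equation}
By \eqref{bounds}, we may therefore restrict to the event that $\Lambda_t\le1$ and $\tau_t=\tau_t'=\infty$.

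Cutting off a nonnegative sequence when its sum reaches $\eps$ is a $2$-Lipschitz map for the $\ell^1$ norm. Indeed, raising one entry by $x$ raises its own image by at most $x$, and lowers the later images by at most $x$ in total. So on our event, with $d_j(u)=|\hat\omega_j'(u)-\hat\omega_j(u)|$,
\[ \sum_s|g'_{ts}-g_{ts}|\le D\Lambda_t+2D\sum_{j\in t}\ \sum_{u\in A_j,\ u<t}d_j(u). \]
The process $d_j$ changes only at tests $u\in A_j$, and there
\[ \EE[d_j(u+1)\mid I,Y_{<u}]\le d_j(u)+4\zeta_u\omega'_j(u). \]
For $u\notin A_I$ this holds because $1/\max\{x,1/2\}$ is $4$-Lipschitz and at most $1/x$. For $u\in A_I$ the left side is at most $2\hat\omega_j'(u)+\hat\omega_j(u)$.

The term $\zeta_uW'_{tu}$ is determined by $(I,Y_{<u})$, so we can stop just before the partial sums of $\Lambda_t$ exceed $1$. Summing the stopped recursion over $j\in t$ gives
\[ \EE\,\II[\Lambda_t\le1]\sum_{j\in t}\ \sum_{u\in A_j,\ u<t}d_j(u)\le4D\,\EE\min\{1,\Lambda_t\}, \]
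and \eqref{Lam} proves the second bound.

Finally, $G_t'-G_t=\sum_s\xi_s(g'_{ts}-g_{ts})+\sum_s(\xi'_s-\xi_s)g'_{ts}$. The first sum is a martingale, with second moment at most $2\eps\,\EE\sum_s|g'_{ts}-g_{ts}|$. By \eqref{bounds} and Cauchy--Schwarz, the square of the second is $\lesssim\eps\sum_{s\notin A_I}\zeta_s^2+\eps\sum_{s\in A_I}|g'_{ts}|$. The third bound follows.
\end{IEEEproof}

The third property is the source of the cancellation. It holds because the matrix $(g_{ts})$ is itself a martingale started at zero. Let $\bar v_s$ be $v_s$ clipped to $[-\ell,\ell]$.

\begin{lemma}\label{cancel}
The sums $F_t=\sum_s\bar v_sg_{ts}$ satisfy $|F_t|\le\ell D^3$ and $\sum_t\EE F_t^2\lesssim\ell\Delta$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from \eqref{bounds}. Call $(t,s,u)$ \emph{light} if $W_{tu}\le\ell$, $W_{su}\le\ell$ and $u<\tau_s$. This is determined by $Y_{<u}$.

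Let $m_t\le D^3$ be the sum of $\Omega_{tsu}$ over the $(s,u)$ for which the triple is not light. By \eqref{B2} and \eqref{B3}, $\sum_t\EE m_t\lesssim\Delta/\ell$. These triples contribute at most $\ell m_t$ to $|F_t|$, and $\sum_t\EE(\ell m_t)^2\lesssim\ell\Delta$.

Let $\Omega^u$ be the matrix whose $(t,s)$ entry is $\Omega_{tsu}$ for light triples and zero otherwise. The light triples contribute the vector $M\bar v$, where $M=\sum_u\xi_u\Omega^u$. Every row and column sum of $\Omega^u$ is at most $D\ell$, and every row and column sum of $\sum_u\Omega^u$ is at most $D^3$. Hence $\|\Omega^u\|\le D\ell$, and both $\sum_u\Omega^u(\Omega^u)^\top$ and $\sum_u(\Omega^u)^\top\Omega^u$ have norm at most $D^4\ell$. By the matrix Freedman inequality, $\|M\|\le D^3\sqrt\ell$ except with probability $n^{-\omega(1)}$. So $\EE\|M\bar v\|^2\lesssim\ell\Delta$ by Lemma \ref{add}(iii).
\end{IEEEproof}

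\subsection{Converse for regular designs}\label{corsec}

\begin{IEEEproof}[Proof of Lemma \ref{core}]
We write $x_t\approx y_t$ if $\sum_t|x_t-y_t|\le n^{-\Omega(1)}\Delta$. The martingale $\sum_{s\notin A_I}\xi_sg'_{ts}$ has mean zero, so
\begin{equation}\label{response}
 \EE G'_t=\EE\sum_{s\in A_I}(1-\pi'_s)g'_{ts}+\EE\sum_{s\notin A_I}(v_s-v'_s)g'_{ts}.
\end{equation}
These are the direct and indirect parts of the response.

\emph{The indirect part.} The function $v-\bar v$ of $v$ is $1$-Lipschitz and vanishes on $[-\ell,\ell]$. So for $s\notin A_I$, its values at $v_s$ and $v'_s$ differ by at most $2\zeta_s(|v'_s|+\zeta_s)/\ell$. Replacing $v$ by $\bar v$ in the second sum of \eqref{response} therefore costs at most
\[ \frac2\ell\,\EE\sum_{s\notin A_I}|g'_{ts}|\,\zeta_s(|v'_s|+\zeta_s)\le\frac{4\sqrt\eps}{\ell}\,\EE\Big(\sum_{s\notin A_I}\zeta_s^2+\sum_s|g'_{ts}|(v'_s)^2\Big). \]
Since $\sum_t|g_{ts}|\le D^3+D\sum_{u\ge\tau_s}W_{su}$, we have $\sum_{t,s}\EE|g_{ts}|v_s^2\lesssim\Delta$. By \eqref{transfer} and \eqref{zeta}, the total cost is $\lesssim\ell\Delta$. By Lemma \ref{stable}, including the terms with $s\in A_I$ now also costs $\lesssim\ell\Delta$. What remains is the expectation of
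\[ \sum_s(\bar v_s-\bar v'_s)g'_{ts}=F_t-F'_t+\sum_s\bar v_s(g'_{ts}-g_{ts}). \]
The last sum contributes $\lesssim\ell\Delta$ in total, by Lemma \ref{stable}. Also $\sum_t|\EE F_t-\EE F'_t|\lesssim\sqrt\ell\,\Delta$, by \eqref{H1} and Lemmas \ref{add} and \ref{cancel}. So the indirect part is $\approx0$.

\emph{The direct part.} The first sum in \eqref{response} is at most $D\eps$ in absolute value. By \eqref{force}, \eqref{H1}, \eqref{palm} and \eqref{Wg}, evaluating it under $\EE^*$ costs $\lesssim\sqrt\eps\,\Delta$ in total. Hence
\[ \nu_t\,\EE G'_t\approx\sum_s\EE\,W_{ts}(1-\pi_s)g_{ts}\approx(1-b)\sum_s\EE\,W_{ts}g_{ts}. \]
The second step uses $W|vg|\le\ell W|g|+(\eps/\ell)Wv^2$, with \eqref{Wg} and \eqref{B1}.

Now $W_{ts}$ is the final value of a martingale with increments $W_{tsu}\xi_u/\pi_u$. Therefore
\[ \EE\,W_{ts}g_{ts}=\sum_u\EE\,W_{tsu}\Omega_{tsu}(1-\pi_u)\ge\sum_u\EE\,\Omega_{tsu}^2(1-\pi_u). \]
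We may again replace $\pi_u$ by $b$, because $\sum\EE\,\Omega_{tsu}^2|v_u|\le\ell\V+(\eps/\ell)D\sum\EE\,W_{tu}v_u^2\lesssim\ell\Delta$. So, up to errors that are $\approx0$,
\begin{equation}\label{gain}
 \nu_t\,\EE G'_t\ge(1-b)^2\sum_{s,u}\EE\,\Omega_{tsu}^2 .
\end{equation}

\emph{From response to correlation.} Let $\bar G_t$ be $G_t$ clipped to $[-\ell,\ell]$. Since $\sum_sg_{ts}^2\le\eps D^3$, Azuma's inequality gives $|G_t|\le\ell/2$ except with probability $n^{-\omega(1)}$. Thus $\EE\bar G_t\approx\EE G_t=0$. Also
\[ \EE|\bar G'_t-G'_t|\le(2/\ell)\,\EE(G'_t-G_t)^2+n^{-\omega(1)}, \]
so $\EE\bar G'_t\approx\EE G'_t$ by Lemma \ref{stable}.

Put $b_t=1-\ee^{-\lambda\nu_t}$. In the mixture of Lemma \ref{add}(i), the mean of $(Y_t-b_t)\bar G_t$ is
\[ (1-b_t)\big(\EE\rho_V(\bar G_t)-\rho_0(\bar G_t)\big)=(1-b_t)\sum_{j\ge0}\PP(V>j)\,\rho_j(K_t\bar G_t-\bar G_t).\]
By \eqref{H1} and \eqref{var}, passing from $R$ to this mixture costs $\lesssim\sqrt a\,\Delta$ in total. By \eqref{H1} and Lemma \ref{add}(ii), replacing each $\rho_j$ by $R_t$ costs $O\big(\ell e_t^2+e_t(\EE(G'_t-G_t)^2)^{1/2}\big)\approx0$. Since $\sum_j\PP(V>j)=\lambda\nu_t$, we conclude that
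\[ \EE\,v_t\bar G_t\approx\EE\,(Y_t-b_t)\bar G_t\approx(1-b_t)\lambda\nu_t\,\EE G'_t . \]

Both $1-b$ and $(1-b_t)\lambda$ are $1/2+o(1)$. So \eqref{gain} and Lemma \ref{diag} give $\sum_t\EE v_t\bar G_t\ge(1/8-o(1))\V$. By Cauchy--Schwarz and \eqref{var}, $\sum_t\EE v_t^2\ge(1/4-o(1))\V$. Hence
\[ r\ge2\sum_t\EE v_t^2\ge\Big(\frac12-o(1)\Big)\Delta, \]
as required.
\end{IEEEproof}

\subsection{Achievability}\label{achsec}

We now prove Theorem \ref{main}(b), in the original model and without assuming $\gamma>0$. The design is that of Johnson, Aldridge and Scarlett \cite{jas}, with randomised rounding. Each item independently picks $L_i\in\{\lfloor L\rfloor,\lfloor L\rfloor+1\}$ with mean $L$, and joins $L_i$ tests drawn uniformly with replacement. Put $q_i=p2^{L_i}$, so that $\EE q_i=\eps^2$.

\emph{The defective columns.} Let $N$ be the number of positive tests. By the bounded differences inequality, $N=T/2+O(k^{2/3})$ except with probability $n^{-\omega(1)}$. Call a test \emph{private} to a defective if that item is the only defective in it. Given the other defective columns, and outside a similar exceptional event, the number of private tests of a defective stochastically dominates $\mathrm{Bin}(\lfloor L\rfloor,1/2-o(1))$. So the following hold with probability tending to $1$.
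\begin{itemize}
\item $N=T/2+O(k^{2/3})$ and $\sum_{i\in\K}q_i\simeq\Delta$.
\item All but $o(k)$ defectives have at least $(1/2-o(1))L$ private tests.
\item If $\alpha=1$ and $\delta_0>0$ is a small enough constant, at most $kp^{0.6}$ defectives are \emph{weak}, meaning that they have fewer than $\delta_0L$ private tests. If also $\theta<\theta_2$, none is weak.
\end{itemize}
For the last point, a defective is weak with probability at most $p^{\ln2-\delta_1}$, where $\delta_1\to0$ with $\delta_0$. Condition on defective columns with these properties.

\emph{One candidate.} Consider a $k$-set made of $J\subseteq\K$ and $j=\beta k\ge1$ nondefectives. Let $B$ be the sum of $L_i$ over these nondefectives, and let $U$ be the number of positive tests that contain no item of $J$. The set is satisfying exactly when its $B$ new draws avoid the negative tests and cover these $U$ tests.

If the number of draws were $\mathrm{Poisson}(jL)$, this would have probability
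\[ \Pi_J=2^{-\beta(T-N)}(1-2^{-\beta})^U . \]
Such a Poisson variable equals $B$ with probability at least $\ee^{-\Gamma}/n$, where $\Gamma=(B-jL)^2/(jL)$. So, given the $L_i$,
\begin{equation}\label{one}
 \PP(\text{satisfying})\le n\,\ee^{\Gamma}\,\Pi_J .
\end{equation}
Since $B-jL$ is sub-Gaussian with variance proxy $j/4$, we have $\EE\,\ee^{2\Gamma}\le2$ for large $n$. We now sum over candidates in four ranges of $\beta$, where $\beta_0>0$ is a small constant.

\emph{Range $\beta\le\beta_0$.} There are at most $n^{2j}$ candidates for each $j$. If $\alpha<1$, their total is below $\binom nk2^{-T}$ for small $\beta_0$.

If $\alpha=1$ and $j$ is at least twice the number of weak defectives, then $U\ge\delta_0Lj/2$. So $\Pi_J\le\beta_0^U\le n^{-4j}$ for small $\beta_0$, and with probability tending to $1$ none of these candidates is satisfying. The remaining sets in this range, including $\K$, number at most $S_0$, because $kp^{0.6}\ln n=o(\Delta)$.

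\emph{Range $\beta_0<\beta<0.6$.} Here $U\ge(1/2-o(1))\beta T\ln2$ and $1-2^{-\beta}\le\ee^{-1.07}$, so $\Pi_J\le2^{-1.03\beta T}$. For each $\beta$ there are at most $\binom nk^\beta2^{O(k)}$ candidates. So the expected number of satisfying sets in this range is $o(1)\max\{1,\binom nk2^{-T}\}$.

\emph{Range $0.6\le\beta<1-\eta$.} Put $x=1-\beta=|J|/k$. We have $1-2^{-\beta}\le2^{-1-x}$, $U\ge N-\sum_{i\in J}L_i$ and $x|2N-T|=o(|J|)$. The nondefectives can be chosen in at most $\binom nk(p/(1-p))^{|J|}$ ways. Multiplying, we get
\begin{equation}\label{low}
 \binom{n-k}{j}\,\Pi_J\le\binom nk2^{-T}\prod_{i\in J}\big((1+o(1))\,q_i2^{xL_i}\big).
\end{equation}
Since $1.4\ln2<0.98$, each factor in the product is at most $p^{0.02}$. There are at most $(\ee/\eta)^{|J|}$ sets $J$ of each size. So the expected number of satisfying sets in this range is $o(\binom nk2^{-T})$.

\emph{Range $\beta\ge1-\eta$.} Now \eqref{low} holds with $xL_i=o(1)$, and its sum over $J$ is at most $\binom nk2^{-T}\ee^{(1+o(1))\Delta}$. This exponent is twice what we want, because the mean is inflated by designs with unusually many survivors. We discount those designs.

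For $i\notin\K$, let $C_i=q_i\II[i\text{ is in no negative test}]$, and put $C=\sum_{i\notin\K}(C_i-\EE C_i)$. The $C_i$ are independent, with $\EE C_i\simeq p$ and $\EE C_i^2\simeq\Delta/n$. By Chebyshev's inequality, $C\le o(\Delta)+O(\ln n)$ with probability tending to $1$.

If a candidate is satisfying, then all its nondefectives survive COMP, and the sum of their $C_i$ is
\[ j\eps^2+p2^{\lfloor L\rfloor}(B-jL)\ge j\eps^2-\Gamma-jL\eps^4/4=(1-o(1))\Delta-\Gamma . \]
The sum of their means is $O(kp)=o(\Delta)$. The other nondefectives are independent of whether the candidate is satisfying, and each has $\EE\exp(\EE C_i-C_i)\le\exp(\EE C_i^2/2)$. So, by \eqref{one},
\[ \EE\big(\II[\text{satisfying}]\,\ee^{-C}\big)\le2n\,\Pi_J\,\ee^{-(1/2-o(1))\Delta}. \]
Sum this over the range and apply Markov's inequality. With probability tending to $1$, the range contains at most $\binom nk2^{-T}\ee^{(1/2+o(1))\Delta+O(\ln n)}$ satisfying sets. Markov's inequality in the two middle ranges completes the proof of Theorem \ref{main}. \hfill$\IEEEQED$

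\section{Corollaries and related work}\label{corrs}

\begin{IEEEproof}[Proof of Theorem \ref{second}]
For $T=\log\binom nk+o(k)$ we have $L=\ln(n/k)+1+o(1)$, and so
\[ \Delta(T)\simeq\Delta^*:=2^{1-\varphi}(1+\varphi)\,k(k/n)^{1-\ln2}. \]
This grows polynomially because $\theta>\theta_1$. Take $T=\lceil\log\binom nk+x\Delta^*/\ln2\rceil$ for a constant $x>0$.

If $x<1/2$, then $S\to\infty$ in probability by Theorem \ref{main}(a). The success probability is at most $\EE(1/S)$, so it tends to $0$, and using fewer tests cannot help. If $x>1/2$, then $S=1$ with probability tending to $1$ by Theorem \ref{main}(b), because $\theta<\theta_2$.
\end{IEEEproof}

With fewer tests than the counting bound, one can still ask for a short list of sets that contains $\K$.

\begin{corollary}
Let $T\simeq\alpha\log\binom nk$ with $0<\alpha<1$ and $\gamma>0$. For any fixed error probability in $(0,1)$, the least list size achievable with $T$ nonadaptive tests is $\binom nk2^{-T}\ee^{(1/2+o(1))\Delta}$.
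\end{corollary}

\begin{IEEEproof}
Given the outcomes, a list of size $m$ contains $\K$ with probability at most $m/S$, and the list of all satisfying $k$-sets always contains it. Apply the two parts of Theorem \ref{main}.
\end{IEEEproof}

The next corollary shows that later adaptivity cannot recover the loss.

\begin{corollary}\label{stage}
Suppose that an algorithm fixes its first $T\simeq\alpha\log\binom nk$ tests in advance, where $0<\alpha\le1$ and $\gamma>0$, and then continues adaptively. If its success probability is bounded away from $0$, then its total budget of tests is at least
\[ \log\binom nk+\big(1-o(1)\big)\frac{\Delta(T)}{2\ln2}. \]
\end{corollary}

\begin{IEEEproof}
Given the first $T$ outcomes, $T_2$ further tests find $\K$ with probability at most $2^{T_2}/S$. Apply Theorem \ref{main}(a).
\end{IEEEproof}

So if such an algorithm is within $n^{o(1)}$ tests of the counting bound and $\theta_1<\theta<1/2$, then at most a fraction $(1-2\theta)/((1-\theta)\ln2)+o(1)$ of its tests can be in its first stage. For $\theta\ge1/2$ the fraction must tend to zero.

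\begin{corollary}
Under the hypotheses of Theorem \ref{main}(a), the outcomes of any known design can be distinguished from independent fair coins, with error probability at most $\exp(-n^{\Omega(1)})$.
\end{corollary}

\begin{IEEEproof}
Test whether the vector lies in the set $\mathcal T$ of Lemma \ref{typ}.
\end{IEEEproof}

This detection problem was studied for Bernoulli designs by Truong, Aldridge and Scarlett \cite{truong}. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{cghwz} found its threshold for those designs, using a test that counts survivors of COMP. That is the closest precedent we know for our predictor. Those analyses use the randomness of the design, which is not available in a converse for all designs.

Several other ideas are borrowed. The use of a typical set to sharpen the counting bound follows \cite{aldridge,baldassini}. Differentiating with respect to the prevalence in Lemma \ref{add} is in the spirit of the area theorem of coding theory \cite{area}. In Subsection \ref{achsec}, the split by overlap and the use of private tests come from \cite{cghl1}; the new step is the estimate in the last range. The earlier converse for all designs \cite{cghl2} rests on defectives that are hidden by other defectives, and improves on the counting bound only for $\theta>\theta_2$. The survey \cite{survey} describes these results.

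Three questions remain open. Corollary \ref{stage} counts only the loss in the first stage, and we do not know the least total loss for a bounded number of stages. We do not know the size of the $o(\Delta)$ term, where a dependence on the error probability should appear. Finally, the first-order optimum can be reached in polynomial time \cite{cghl2}, and it would be interesting to know whether the same is true of the number of tests in Theorem \ref{second}.

\begin{thebibliography}{99}

\bibitem{baldassini} L.~Baldassini, O.~Johnson, and M.~Aldridge, ``The capacity of adaptive group testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, pp.~2676--2680.

\bibitem{scarlett} J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM--SIAM Symp. Discrete Algorithms}, 2016, pp.~40--53.

\bibitem{aldridge} M.~Aldridge, ``The capacity of Bernoulli nonadaptive group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7142--7148, 2017.

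\bibitem{cghl1} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Information-theoretic and algorithmic thresholds for group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020. arXiv:1902.02202.

\bibitem{cghl2} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, no.~6, 2021. arXiv:1911.02287.

\bibitem{chan} C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. 49th Allerton Conf.}, 2011.

\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{last} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

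\bibitem{glss} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Struct. Algorithms}, vol.~47, no.~1, pp.~99--108, 2015.

\bibitem{tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, pp.~262--270, 2011.

\bibitem{jas} O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~707--723, 2019.

\bibitem{truong} L.~V. Truong, M.~Aldridge, and J.~Scarlett, ``On the all-or-nothing behavior of Bernoulli group testing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~3, pp.~669--680, 2020.

\bibitem{cghwz} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, A.~S. Wein, and I.~Zadik, ``Statistical and computational phase transitions in group testing,'' in \emph{Proc. Conf. Learning Theory}, 2022. arXiv:2206.07640.

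\bibitem{area} C.~M\'easson, A.~Montanari, T.~J. Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp.~4793--4821, 2009.

\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, \emph{Group Testing: An Information Theory Perspective}, 2nd~ed., 2026. arXiv:1902.06002.

\end{thebibliography}

\end{document}
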